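# Experimental Design Under the Budget Constraint Without Throttling

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test between two allocations can exceed a buyer's budget even when neither allocation does. Guo et al. repair this by throttling, which discards items and biases their estimator. We ask whether any item has to be discarded. For unit costs, we give a design that serves every item, never exceeds a budget, and makes their estimator exactly unbiased. Its variance is at most $1/(1-2R)$ times that of independent randomization with no budgets, provided the resistance radius $R$ of a network on the buyers is below $1/2$. The order $1+\Theta(R)$ is optimal. A spectral gap alone gives a constant factor, even for perfect matchings. In contrast, no fixed lower bound on budgets and edge connectivity suffices, whatever estimator is used.

## 1 Introduction

A platform has $m$ items, $n$ buyers with budgets, and two feasible allocations to compare. Guo et al. [7] choose assignment probabilities $\mathbf X$, assign the items independently, and then remove items from buyers who overspend. They bound the bias per item by $O(m_k^{-1/3})$, where $m_k$ is the smallest number of items relevant to a buyer. Their bound on the mean squared error (MSE) contains terms of order $m^2$.

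A removed item is a customer who would have been served under either allocation. Avoiding this loss looks expensive. When budgets are tight, switching one item forces a chain of further switches, and long chains create strong correlations. The obvious remedy is to toss one coin for the whole platform, which can have variance of order $m^2$.

We show that on a well-connected platform the loss can be avoided at almost no statistical cost. We work offline and with unit costs, which is the e-commerce case of [7] and the case of its overspending examples. Section 6 shows that some restriction on costs is necessary.

Our contributions are as follows.

- We determine the variance of an explicit throttle-free design within a factor $1\pm O(R)$, for all utilities at once. No spare budget is needed, and the bound does not otherwise depend on $m$, $n$ or the smallest probability (Theorem 4.2).
- We prove a constant-factor bound from a spectral gap, however small the budgets are (Theorem 4.3).
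- We attain both upper bounds, up to a factor $1+\varepsilon$, with a polynomial-time algorithm that is exactly unbiased (Theorem 5.1).
- We show that the dependence on $R$ is necessary, and that on some highly edge-connected platforms refusing to throttle costs a power of $m$ (Section 6).

## 2 Related Work

**Experiments under constraints.** Besides [7], the closest model is that of Wang [16], who compares matchings by randomizing along alternating paths. That design is unbiased but leaves some units unmatched. The Gram–Schmidt walk design [9] has nearly the covariance of independent assignment, but it balances only approximately.

**Dependent rounding.** Gandhi et al. [6] preserve marginals and degrees exactly, and control correlations among edges at a common vertex. Chekuri, Vondrák and Zenklusen [2] and Bansal [1] obtain concentration for general linear functions. They either exceed capacities or give up a $\delta$ fraction of the matching, losing a factor $O(1/\delta)$. We treat only second moments, but keep every constraint exactly and obtain a factor tending to one.

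**Unequal probability sampling.** The distribution we analyze is not new. For matchings and flows it is the arborescence-weighted distribution of Niazadeh, Paes Leme and Schneider [11], who proved that it has the right marginals. Paes Leme and Niazadeh [12] give Bernoulli factories with these marginals that use polynomially many coins. With two buyers the distribution is Sampford's design [14]. Our contribution is its covariance, for which we know of no comparable bound with many buyers. The quantity $S^2$ below is the residual variance approximation of Hájek [8] for one constraint and of Deville and Tillé [3] for several.

**Tools.** We use Forman's expansion of a Laplacian determinant [5], the cycle decomposition of a Markov chain [13], and Wilson's theorem on loop-erased walks [17]. The idea of analyzing a chain before it mixes, through entropy dissipation, is taken from Liu et al. [10].

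## 3 Model

### 3.1 Allocation Matrix and Objective

Buyer $j$ may receive at most $b_j$ items, where $b_j$ is a positive integer and $n\ge2$. The control and treatment allocations $\mathbf W^0,\mathbf W^1\in\{0,1\}^{m\times n}$ assign every item and satisfy the budgets. The utility $u_{ij}$ is observed only if item $i$ goes to buyer $j$. Utilities are fixed; if they are random, we condition on them. The target is
$$\tau=\sum_{i,j}u_{ij}(w^1_{ij}-w^0_{ij}).$$

A design is *throttle-free* if it always satisfies the budgets and gives each item to its control buyer or its treatment buyer.

### 3.2 Experimental Design

An *experiment matrix* $\mathbf X\ge0$ has row sums $1$, column sums at most $b_j$, and $x_{ij}>0$ whenever $w^0_{ij}+w^1_{ij}>0$. The main example is the *Bernoulli matrix* $\frac12(\mathbf W^0+\mathbf W^1)$, but our upper bounds allow any number of positive entries per row.

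If $d=\sum_jb_j-m>0$, we add $d$ dummy items, each with row $\big((b_j-\sum_ix_{ij})/d\big)_j$. From now on $m$ includes them, so column $j$ sums to exactly $b_j$. Put $B=\operatorname{diag}(b)$.

**Definition 3.1 (Exchange network).** Join buyers $j\ne k$ by a conductance $\sum_ix_{ij}x_{ik}$. The Laplacian of this network is $Q=B-\mathbf X^\top\mathbf X$. With $R(j,k)$ the effective resistance (see [4]), the *resistance radius* is
$$R=\min_o\max_jR(j,o).$$
The *spectral gap* $\eta\le 1$ is the largest number such that $\phi^\top Q\phi\ge\eta\,\phi^\top B\phi$ whenever $b^\top\phi=0$.

We assume that the network is connected. Otherwise its components can be randomized independently.

Let $\Omega$ be the set of maps $\sigma:[m]\to[n]$ that give exactly $b_j$ items to each buyer $j$ and have all $x_{i\sigma(i)}>0$. It is nonempty by integrality of the transportation polytope. Each $\sigma$ defines a directed multigraph on the buyers: every pair with $x_{ij}>0$ gives an *arc* $(i,j)$ from $\sigma(i)$ to $j$, of weight $x_{ij}$. Loops are allowed. If $\mathbf W$ is the allocation matrix of $\sigma$, the Laplacian of this graph is
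$$L=B-\mathbf W^\top\mathbf X .$$

For a nonempty set $U$ of buyers, let $\Phi(U)$ be the determinant of $L$ with the rows and columns in $U$ deleted. By the matrix-tree theorem, it is the total weight of spanning forests directed toward $U$. All row and column sums of $L$ vanish, so $T(\sigma)=\Phi(\{o\})$ does not depend on $o$. It is positive by Lemma A.1.

**Definition 3.2 (Tree-weighted design).** Draw $\sigma\in\Omega$ with probability
$$\pi(\sigma)\ \propto\ T(\sigma)\prod_ix_{i\sigma(i)} .$$

This design is throttle-free whenever each real item has positive probability only at its control and treatment buyers.

**Example 3.3.** Take the Bernoulli matrix. Suppose that there is no spare budget and that the two allocations differ on every item; we call such an instance *tight*. View each item as an edge between its two buyers. By the BEST theorem, the design follows a uniformly random Euler tour of this multigraph and gives each item to the buyer whom the tour reaches along it.

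### 3.3 Estimator

For an array $a$, write $F_a(\sigma)=\sum_ia_{i\sigma(i)}$. The estimator of [7] is $\hat\tau=F_a$, where
$$a_{ij}=u_{ij}(w^1_{ij}-w^0_{ij})/x_{ij}$$
on the support of $\mathbf X$, and $a_{ij}=0$ for dummy items. Define
$$V_{\rm ind}=\min_\alpha\sum_{i,j}x_{ij}(a_{ij}-\alpha_i)^2,\qquad S^2=\min_{\alpha,\beta}\sum_{i,j}x_{ij}(a_{ij}-\alpha_i-\beta_j)^2 .$$
Here $V_{\rm ind}$ is the variance of $F_a$ when the items are assigned independently and budgets are ignored. Clearly $S^2\le V_{\rm ind}$.

## 4 Analysis of Bias and Variance

### 4.1 Bias

The following fact is essentially from [11]. We give a proof because it introduces the cycle moves used later.

**Proposition 4.1.** *Under $\pi$ we have $\mathbb E\mathbf W=\mathbf X$. Hence $\mathbb E\hat\tau=\tau$.*

*Proof.* A *cycle* $\gamma$ is a directed cycle of arcs through distinct buyers, possibly a loop. We also write $\gamma$ for its set of buyers. Let $x(\gamma)$ be the product of its weights, and put
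$$r(\gamma)=r_\sigma(\gamma)=x(\gamma)\Phi(\gamma)/T(\sigma).$$
Adding the arc $(i,j)$ to a spanning tree directed toward $\sigma(i)$ creates a cycle through that arc, together with a forest directed toward the cycle. This is a bijection, so
$$\sum_{\gamma\ni(i,j)}r(\gamma)=x_{ij}.\tag{1}$$

Moving each item of $\gamma$ along its arc gives $\sigma^\gamma\in\Omega$, and a cycle $\gamma'$ of $\sigma^\gamma$ undoes the move. The rows of $L$ outside $\gamma$ do not change, so neither does $\Phi(\gamma)$. Also $x(\gamma)\prod_ix_{i\sigma(i)}=x(\gamma')\prod_ix_{i\sigma^\gamma(i)}$. Therefore
$$\pi(\sigma)r_\sigma(\gamma)=\pi(\sigma^\gamma)r_{\sigma^\gamma}(\gamma').\tag{2}$$

Call a function $H(\sigma,\gamma)$ *even* if it is unchanged under $(\sigma,\gamma)\mapsto(\sigma^\gamma,\gamma')$, and *odd* if it changes sign. By (2),
$$\mathbb E\sum_\gamma r(\gamma)H(\sigma,\gamma)=0\quad\text{for every odd }H.\tag{3}$$
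Take $H$ to be the change in the allocation matrix. By (1), $\sum_\gamma rH=\mathbf X-\mathbf W$. ∎

### 4.2 Variance

The next two theorems are our main results. They hold for every array $a$, and in particular for $\hat\tau$ under any utilities. All remaining proofs are in Appendix A.

**Theorem 4.2.** *If $R<1/2$, then under $\pi$*
$$(1-4R)\,S^2\ \le\ \operatorname{Var}F_a\ \le\ \frac{S^2}{1-2R}\ \le\ \frac{V_{\rm ind}}{1-2R}.$$

The proof expands one determinant in two ways. This writes the variance as $S^2$, minus a nonnegative term, plus an electrical interaction between two random vectors. Those vectors are themselves linear in $\mathbf W$, so the worst variance ratio $\lambda$ satisfies $\lambda\le1+2R\lambda$.

A single buyer with a small budget can make $R$ exceed $1/2$. The second theorem allows all budgets to be small.

**Theorem 4.3.** *There is an absolute constant $c$ such that, if $\eta^5m\ge c\log m$, then under $\pi$*
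$$\operatorname{Var}F_a\le(2+4/\eta)\,S^2 .$$

Cauchy–Schwarz always gives $\operatorname{Var}F_a\le mS^2$, so for every $m$ the ratio is bounded by a polynomial in $1/\eta$. Taking all $b_j=1$ gives a statement about perfect matchings. A doubly stochastic matrix with second singular value bounded away from one is the mean of a random permutation matrix whose covariance is at most a constant times that of independent rows.

## 5 Sampling

Algorithm 1 uses the random walk on the arcs of $\sigma$. At each step, the walk picks a uniformly random item $i$ of the current buyer and follows the arc $(i,j)$ with probability $x_{ij}$.

**Algorithm 1 (Cycle exchange design).**

1. Draw $\sigma\in\Omega$ with $\mathbb E\mathbf W=\mathbf X$ by dependent rounding [6].
2. Draw $t$ uniformly from $\{0,\dots,N-1\}$, and repeat the following $t$ times.
   - Choose an item $i$ uniformly, and a buyer $j$ with probability $x_{ij}$.
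   - Run the walk from $j$ until it hits $\sigma(i)$, and erase its loops. Adding the arc $(i,j)$ gives a cycle $\gamma$.
   - With probability $1/|\gamma|$, replace $\sigma$ by $\sigma^\gamma$.
3. Realize $\sigma$ and report $\hat\tau$.

Let $x_0$ be the smallest positive entry of $\mathbf X$.

**Theorem 5.1.** *Assume the hypothesis of Theorem 4.2 or of Theorem 4.3. For a suitable $N$, Algorithm 1 runs in expected time polynomial in $m$, $1/x_0$ and $1/\varepsilon$. Its output lies in $\Omega$ and has mean exactly $\mathbf X$. It satisfies the corresponding variance upper bound, multiplied by $1+\varepsilon$, for every array $a$.*

The proof does not require the output to be close to $\pi$. We have not optimized the polynomial.

## 6 Examples and Limits

### 6.1 Synthetic Platforms

In the synthetic model of [7], each item has independent uniform control and treatment buyers. Take unit costs, any budgets that admit both allocations, and the Bernoulli matrix. By the matrix Chernoff bound [15], with probability at least $1-ne^{-m/(8n)}$ the multigraph of the $m$ real items has second Laplacian eigenvalue at least $m/n$. Each edge has conductance $1/4$ and dummy items only add conductance, so $R\le8n/m$. The design then discards nothing, has no bias, and has variance at most $(1+O(n/m))V_{\rm ind}$ once $m\ge32n$.

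Theorem 4.2 does not need expansion. On a three-dimensional cubic torus with $2k$ items per edge, $R=O(1/k)$ at every size, while $\eta\to0$.

### 6.2 Lower Bounds

**Proposition 6.1.** *Take a tight instance and any throttle-free design whose mean is the Bernoulli matrix. If some item joins buyers $j$ and $k$, there are utilities for which*
$$\operatorname{Var}\hat\tau=\frac{V_{\rm ind}}{1-R(j,k)/4}>0 .$$

With two buyers the ratio is $1/(1-R/4)$, so the order $1+\Theta(R)$ cannot be improved.

A small $R$ forces large budgets and large cuts. These two properties alone are not enough, even if the marginals and the estimator may be changed.

**Theorem 6.2.** *For all positive integers $k$ and $\Lambda$, there is a tight instance with all budgets above $k$, a $k$-edge-connected item multigraph, and $m\le(k+2)(4\Lambda)^{2^{k+2}}$, with the following property. For every throttle-free design and every estimator, some utilities in $\{0,\pm1\}$ give*
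$$\mathrm{MSE}>\Lambda\sum_{i,j}u_{ij}^2=\Lambda V_{\rm ind},$$
*where $V_{\rm ind}$ refers to the Bernoulli matrix.*

Throttling removes this obstruction. At each buyer, pair the control items with the treatment items. Toss a fair coin for each item, and discard both members of a pair if both arrive at that buyer. Each assignment is realized with probability $1/4$ and depends on boundedly many others, so inverse probability weighting has variance $O(\sum u_{ij}^2)$.

**Example 6.3 (Unequal costs).** Take two buyers and two allocations that swap two halves of the items. Item $i$ costs $c_i$ at either buyer, and each half costs exactly the common budget. For generic such costs, which can be arbitrarily close to $1$, a throttle-free design can use only $\mathbf W^0$ and $\mathbf W^1$. One of them is missed with probability at least $1/2$. Giving its pairs utility all $+1$ or all $-1$, and the other pairs utility $0$, forces $\mathrm{MSE}\ge m^2/2$.

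## 7 Conclusions

With unit costs, throttling is unnecessary when the exchange network has a small resistance radius or a spectral gap. In the first case, exact feasibility costs almost no precision. Large budgets and edge connectivity alone do not suffice. It remains open to characterize the best throttle-free design on every network, and to treat items that arrive online.

## A Omitted Proofs

For nonempty $U$, let $G_U$ be the inverse of $L$ with $U$ deleted, padded with zeros. Write $G_o=G_{\{o\}}$. By Cramer's rule, $G_U(p,p)=\Phi(U\cup\{p\})/\Phi(U)$ for $p\notin U$.

Let $\|f\|_o^2=f^\top Q_o^{-1}f$, where coordinate $o$ is deleted from $f$ and $Q$. Then $\|e_j\|_o^2=R(j,o)$.

**Lemma A.1.** *For every $\sigma\in\Omega$ we have $\phi^\top L\phi\ge\frac12\phi^\top Q\phi$. In particular every $G_U$ exists. Moreover,*
$$|h^\top G_of|\le2\|h\|_o\|f\|_o,\qquad 0\le G_U(p,p)\le2R(p,j)\quad(j\in U).$$

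*Proof.* Every buyer has equal in-weight and out-weight, so
$$\phi^\top L\phi=\tfrac12\sum_i\sum_jx_{ij}(\phi_{\sigma(i)}-\phi_j)^2.$$
The inner sum is at least the variance of $\phi_j$ when $j$ is drawn from row $i$. These variances add up to $\phi^\top Q\phi$.

If $\phi=G_Uf$, then $\phi$ vanishes on $U$, and $\frac12\phi^\top Q\phi\le\phi^\top L\phi=\phi^\top f$. For $U=\{o\}$, Cauchy–Schwarz gives $(\phi^\top Q\phi)^{1/2}\le2\|f\|_o$, and a second application gives the bound on $h^\top\phi$. For $f=e_p$ with $p\notin U$, we get $\phi_p^2/(2R(p,j))\le\phi_p$. ∎

Replace $a$ by its residual $v_{ij}=a_{ij}-\alpha_i-\beta_j$ at the minimum defining $S^2$. This changes $F_a$ by a constant on $\Omega$. The normal equations say that $v$ is *centered*:
$$\sum_jx_{ij}v_{ij}=0\ \text{ for all } i,\qquad\sum_ix_{ij}v_{ij}=0\ \text{ for all } j.$$
With $x_i$ denoting row $i$ of $\mathbf X$, put
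$$y_i=v_{i\sigma(i)},\qquad F=\sum_iy_i,\qquad f=\sum_iy_ie_{\sigma(i)},\qquad h=\sum_iy_ix_i .$$
Since $\mathbb E\mathbf W=\mathbf X$, the variables $F,f,h$ have mean zero, and $\mathbb E\sum_iy_i^2=\sum x_{ij}v_{ij}^2=S^2$.

Give the arc $(i,j)$ the gain $g_{ij}=v_{ij}-y_i$. A cycle then has total gain $g(\gamma)=F(\sigma^\gamma)-F(\sigma)$. Put
$$\Delta(\gamma)=F(\sigma^\gamma)^2-F(\sigma)^2=2Fg+g^2.$$
Both $g$ and $\Delta$ are odd. By (1),
$$\sum_\gamma rg=-F,\qquad\sum_\gamma rg^2=2F^2+\sum_\gamma r\Delta.\tag{4}$$

**Lemma A.2.** *For every buyer $o$, with $\rho_o(\gamma)=G_\gamma(o,o)$,*
$$\mathbb EF^2+\tfrac12\,\mathbb E\sum_\gamma r\rho_og^2=S^2+\mathbb E\,h^\top G_of.\tag{5}$$

*Proof.* Fix $\sigma$. Let $L(s)$ be the matrix whose row $p$ is
$$\sum_{i:\sigma(i)=p}\ \sum_jx_{ij}\big(e_p-\exp(sg_{ij})\,e_j\big)^\top .$$
We compute the coefficient of $s^2$ in $\det L(s)$ in two ways.

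First expand by multilinearity, choosing one arc out of each buyer. A choice contributes its weight times $1-\exp(sg(\gamma))$ for each cycle $\gamma$ that it contains. Hence
$$\det L(s)=\sum_\Gamma\Phi\Big(\bigcup\Gamma\Big)\prod_{\gamma\in\Gamma}x(\gamma)\big(1-\exp(sg(\gamma))\big),$$
where $\Gamma$ ranges over nonempty families of vertex-disjoint cycles. Only families of one or two cycles contribute to $s^2$. The coefficient is $-\frac T2\sum_\gamma r(g^2-gK)$, where
$$K(\gamma)=\sum_{\delta\text{ disjoint from }\gamma}x(\delta)g(\delta)\frac{\Phi(\gamma\cup\delta)}{\Phi(\gamma)} .$$

Second, replace row $o$ by the sum of all rows, and column $o$ by the sum of all columns. This preserves the determinant. Because $v$ is centered,
$$L(s)\mathbf 1=sf+O(s^2),\qquad\mathbf 1^\top L(s)=sh^\top+O(s^2),$$
$$\mathbf 1^\top L(s)\mathbf 1=sF-\tfrac{s^2}2\Big(S^2+\sum_iy_i^2\Big)+O(s^3).$$
Applying the cycle expansion to the minor with $o$ deleted shows that this minor equals $T\big(1-s\sum_\gamma r\rho_og\big)+O(s^2)$. By the Schur complement formula, the coefficient of $s^2$ in $\det L(s)$ is
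$$-\frac T2\Big(S^2+\sum_iy_i^2+2h^\top G_of+2F\sum_\gamma r\rho_og\Big).$$

Equate the two expressions, and use (4) and $2Fg=\Delta-g^2$. This gives
$$2F^2+\sum_\gamma r\rho_og^2=S^2+\sum_iy_i^2+2h^\top G_of+\sum_\gamma rH_o,$$
where $H_o=(\rho_o-1)\Delta+gK$. The functions $\rho_o$ and $K$ depend only on the arcs leaving buyers outside $\gamma$, so they are even. Thus $H_o$ is odd, and (3) gives (5). ∎

### Proof of Theorem 4.2

Let $o$ attain the radius $R$. Let $\lambda$ be the least nonnegative number such that $\operatorname{Var}F_a\le\lambda S^2$ for all arrays $a$. It is at most $m$.

Suppose the $z_{ij}$ are vectors in a Euclidean space and $\sum_iz_{i\sigma(i)}$ has mean zero. Applying the definition of $\lambda$ to each coordinate gives
$$\mathbb E\Big\|\sum_iz_{i\sigma(i)}\Big\|^2\le\lambda\sum_{i,j}x_{ij}\|z_{ij}\|^2 .$$
Use the norm $\|\cdot\|_o$, first with $z_{ij}=v_{ij}e_j$ and then with $z_{ij}=v_{ij}x_i$. We have $\|e_j\|_o^2\le R$, and $\|x_i\|_o^2\le R$ by convexity. So $\mathbb E\|f\|_o^2$ and $\mathbb E\|h\|_o^2$ are both at most $\lambda RS^2$. By Lemma A.1,
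$$|\mathbb E\,h^\top G_of|\le2\lambda RS^2 .$$
Since $\rho_o\ge0$, (5) gives $\mathbb EF^2\le(1+2\lambda R)S^2$ for every centered array. Hence $\lambda\le1+2\lambda R$, that is, $\lambda\le1/(1-2R)$.

For the lower bound, Lemma A.1 gives $\rho_o\le2R$, while (3) and (4) give $\mathbb E\sum rg^2=2\,\mathbb EF^2$. So (5) implies
$$(1+2R)\,\mathbb EF^2\ge\frac{1-4R}{1-2R}\,S^2.$$
Multiplying by $1-2R$ finishes the proof. ∎

### Proof of Theorem 4.3

Use the inner product $\phi^\top B\psi$ and its norm $\|\cdot\|_B$. Let $\Pi=I-\mathbf 1b^\top/m$ be the orthogonal projection onto $\mathcal H=\{\phi:b^\top\phi=0\}$. The walk of Section 5 has transition matrix $P=I-B^{-1}L$. Since all $b_j\ge1$, every effective resistance is at most $2/\eta$. For large $c$, the hypothesis gives $2/\eta\le m$.

*Step 1: cycles are short.* Wilson's theorem [17] says that the loop-erased walk from $j$ to $p$ has the law of the path from $j$ in a weighted random spanning tree directed toward $p$. So the walk from $j$ to $\sigma(i)$, after loop erasure, closes a given cycle $\gamma\ni(i,j)$ with probability $r(\gamma)/x_{ij}$. If $\ell$ bounds the expected number of vertices of every such erased walk, then
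$$\sum_\gamma r|\gamma|^2\le m\ell .$$
By Lemma A.1, the expected duration of the walk from $j$ to $p$ is
$$e_j^\top G_pb\le2m\max_{k}R(k,p).\tag{6}$$

Let $\psi$ vanish on a set of $t$ buyers. Cauchy–Schwarz gives $\|\Pi\psi\|_B^2\ge(t/m)\|\psi\|_B^2$. Also $(P\psi)_p$ is the average of $(\mathbf X\psi)_i$ over the items of $p$, so
$$\|P\psi\|_B^2\le\|\mathbf X\psi\|_2^2=\|\psi\|_B^2-\psi^\top Q\psi\le(1-\eta t/m)\|\psi\|_B^2 .$$
Start from $\mathbf 1$, and alternately set the entries on this set to zero and apply $P$. It follows that, from any starting point, the next $t$ steps avoid the set with probability at most $\sqrt m\,e^{-\eta t^2/(2m)}$.

Suppose the final erased path has more than $2t$ vertices, and consider the last visit to its $t$-th vertex. At that time the current erased path has exactly $t$ vertices, and the next $t$ steps avoid all of them. By the Markov property, a union bound over times, and (6), this has probability at most $(4m/\eta)\sqrt m\,e^{-\eta t^2/(2m)}$. A path has at most $m$ vertices. Taking $t=\lceil\sqrt{8m\log m/\eta}\rceil$ therefore gives
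$$\ell=O\big(\sqrt{m\log m/\eta}\big).$$

*Step 2: average over the root.* By Lemma A.1, $B^{-1}L$ is invertible on $\mathcal H$. Let $Z$ be its inverse there, extended by $Z\mathbf 1=0$. Then $\|Z\|\le2/\eta$. Solving $L\phi=f-(\mathbf 1^\top f)e_o$ with $\phi_o=0$ shows that
$$G_o=(I-\mathbf 1e_o^\top)\,ZB^{-1}\,(I-e_o\mathbf 1^\top).$$
Since $b^\top Z=0$ and $Z\mathbf 1=0$,
$$\sum_o\frac{b_o}mG_o=ZB^{-1}+\kappa\,\mathbf 1\mathbf 1^\top,\qquad\kappa=\frac{\operatorname{tr}Z}m .$$
Both $f$ and $h$ have coordinate sum $F$. By Cauchy–Schwarz, $\|B^{-1}f\|_B^2$ and $\|B^{-1}h\|_B^2$ are at most $\sum_iy_i^2$. Averaging (5) with weights $b_o/m$ gives
$$\mathbb EF^2+\tfrac12\,\mathbb E\sum_\gamma r\,\frac{\operatorname{tr}(G_\gamma B)}m\,g^2\le(1+2/\eta)S^2+\mathbb E[\kappa F^2].\tag{7}$$

*Step 3: the two traces nearly cancel.* Put $Z_\gamma=\Pi G_\gamma B\Pi$ and $\kappa_\gamma=\operatorname{tr}(Z_\gamma)/m$. The function $\kappa_\gamma$ is even. It satisfies $\kappa_\gamma\le\operatorname{tr}(G_\gamma B)/m$, because the difference is $b^\top G_\gamma b/m^2\ge0$.

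For $\psi\in\mathcal H$ and $\phi=G_\gamma B\psi$,
$$\tfrac\eta2\|\Pi\phi\|_B^2\le\phi^\top L\phi=(\Pi\phi)^\top B\psi,$$
so $\|Z_\gamma\|\le2/\eta$. Moreover $L(Z_\gamma-Z)\psi=L\phi-B\psi$ is supported on $\gamma$, and $L$ is injective on $\mathcal H$. Hence $Z_\gamma-Z$ has rank at most $|\gamma|$, which gives $|\kappa_\gamma-\kappa|\le4|\gamma|/(\eta m)$. By Step 1, for $c$ large enough and every $\sigma$,
$$\sum_\gamma r(\kappa_\gamma-\kappa)^2\le\frac{16\,\ell}{\eta^2m}\le\frac18 .$$

Applying (3) to $\kappa_\gamma\Delta$ gives $\frac12\mathbb E\sum r\kappa_\gamma g^2=-\mathbb E[F\sum r\kappa_\gamma g]$. By (4), $\kappa F^2=-F\sum r\kappa g$. So (7) yields
$$\mathbb EF^2\le(1+2/\eta)S^2+\mathbb E\Big[F\sum_\gamma rg\,(\kappa_\gamma-\kappa)\Big].$$
By Cauchy–Schwarz, the last term is at most
$$\Big(\mathbb E\sum_\gamma rg^2\Big)^{1/2}\big(\mathbb EF^2/8\big)^{1/2}=\tfrac12\,\mathbb EF^2 .$$
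Rearranging proves the theorem. ∎

### Proof of Theorem 5.1

Under either hypothesis all effective resistances are at most $m$, so by (6) each round takes polynomial expected time. By Wilson's theorem, a round proposes $\gamma$ with probability $|\gamma|r(\gamma)/m$, and so performs it with probability $r(\gamma)/m$. By (1), the expected change in $\mathbf W$ is $(\mathbf X-\mathbf W)/m$. Thus the mean stays exactly $\mathbf X$.

Let $\mu_t$ be the law after $t$ rounds, and let $J_t$ be the joint law of that state and the next move. Let $J_t^*$ be its image under $(\sigma,\gamma)\mapsto(\sigma^\gamma,\gamma')$, where a rejection counts as a single idle move that is its own reverse. With $D$ denoting relative entropy, (2) gives
$$D(J_t\,\|\,J_{t+1}^*)=D(\mu_t\|\pi)-D(\mu_{t+1}\|\pi).$$
Since $x_0^m\le T\le\prod_jb_j\le e^m$, we have
$$D(\mu_0\|\pi)\le\log(1/\min\pi)\le D_0:=m+2m\log(1/x_0).$$
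Let $J$ be the average of $J_0,\dots,J_{N-1}$. Its first marginal is the output law. Telescoping, convexity and Pinsker's inequality give
$$\|J-J^*\|_1\le\sqrt{2D_0/N}+2/N .$$
Under the output law, every odd $H$ therefore satisfies
$$\Big|\mathbb E\sum_\gamma rH\Big|\le m\,\|J-J^*\|_1\max|H| .\tag{8}$$

The proofs of the two upper bounds used $\pi$ only through its mean and through (3). We applied (3) to $H_o$ and, for Theorem 4.3, also to $\Delta$ and $\kappa_\gamma\Delta$. We now bound these functions.

Put $M=S/\sqrt{x_0}$, so that $|v_{ij}|\le M$ on the support of $\mathbf X$. Then $|g|\le2mM$, $|\Delta|\le m^2M^2$ and $0\le\rho_o\le2m$. In the setting of Theorem 4.3, also $|\kappa_\gamma|\le2/\eta\le m$. Deleting the arc of $\delta$ that leaves $p$ shows that
$$\sum_{\delta\ni p,\ \delta\text{ disjoint from }\gamma}x(\delta)\Phi(\gamma\cup\delta)\le b_p\,\Phi(\gamma\cup\{p\}).$$
Hence $|K|\le2mM\sum_pb_pG_\gamma(p,p)\le4m^3M$. All the odd functions used are thus at most $10m^4S^2/x_0$ in absolute value. For a polynomial $N$ that does not depend on $a$, the right side of (8) is at most $\varepsilon S^2$ for each of them.

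With these errors, the proof of Theorem 4.2 gives $\lambda\le1+\varepsilon/2+2R\lambda$. The proof of Theorem 4.3 gives
$$\mathbb EF^2\le(1+2/\eta+\varepsilon)S^2+\sqrt{(2\,\mathbb EF^2+\varepsilon S^2)\,\mathbb EF^2/8},$$
and so $\mathbb EF^2\le(2+4/\eta+3\varepsilon)S^2$. Both bounds are within a factor $1+\varepsilon$ of the original ones. ∎

### Proof of Proposition 6.1

Orient each item from its control buyer to its treatment buyer. Let $z_i=1$ if item $i$ is treated and $z_i=-1$ otherwise. Every budget must be filled, so $z$ is a circulation.

Let $i$ be an item joining $j$ and $k$, and let $\xi$ be the orthogonal projection of $e_i$ onto the space of circulations. Then $e_i-\xi$ is the unit electrical flow between the ends of $i$. Each item has conductance $1/4$ in the exchange network, so $\|\xi\|^2=1-R(j,k)/4$. This is positive because an Eulerian graph has no bridge.

Give each item $l$ utility $\xi_l/2$ at both of its buyers. Then $\hat\tau-\tau=\langle\xi,z\rangle=z_i$, which has variance $1$, while $V_{\rm ind}=\|\xi\|^2$. ∎

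### Proof of Theorem 6.2

Put $q_0=1$. For $0\le t\le k+1$, put $s_t=2\Lambda/q_t$ and $q_{t+1}=q_t/(2s_t)$. Then $s_t=\frac12(4\Lambda)^{2^t}$ is an integer. Let $N=\prod_ts_t$, and take buyers $0,\dots,N$.

Join each pair of consecutive buyers by $k$ items. Call $[0,N]$ the interval of level $0$, and split each interval of level $t$ into $s_t$ equal intervals of level $t+1$. For every interval of level $1,\dots,k+2$, add one item joining its endpoints. The multigraph is $k$-edge-connected and has at most $(k+2)N$ items.

Each cut between consecutive buyers is crossed by $2k+2$ items, so all degrees are even. They are also at least $2k+2$. Let $b_j$ be half the degree of $j$, and let $\mathbf W^0$ and $\mathbf W^1$ be the tails and heads of an Eulerian orientation. A throttle-free design fills every budget, so it sends exactly $k+1$ items of each such cut to the right. In particular, the items of $k+2$ nested intervals never all go right.

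Suppose that some design and estimator have $\mathrm{MSE}\le\Lambda\sum u_{ij}^2$ for all utilities in $\{0,\pm1\}$ that are not identically zero and have at most one nonzero entry per item. For such utilities $V_{\rm ind}=\sum u_{ij}^2$. We construct nested intervals $I_0\supset I_1\supset\dots\supset I_t$ such that the event $E_t$ that the items of $I_1,\dots,I_t$ all go right has probability at least $q_t$. The case $t=0$ is trivial.

Given $I_t$, suppose that for each of its $s_t$ children, the probability that $E_t$ holds and the child goes right is below $q_{t+1}$. Then with probability above $q_t/2$, no child goes right. Give each child utility $\pm1$ at its right endpoint, with signs chosen so that $\tau=s_t$, and set all other utilities to zero. When no child goes right, these utilities and their negatives produce the same observations. For one of the two, the MSE therefore exceeds $s_t^2q_t/2=\Lambda s_t$, contrary to our assumption. So some child can serve as $I_{t+1}$.

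We conclude that $\Pr(E_{k+2})\ge q_{k+2}>0$, which is impossible. ∎
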